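# Optimal Constants for Localized SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized support vector machines (SVMs) save training time by predicting from nearby samples only. They are known to keep essentially the minimax rate $n^{-2\alpha/(2\alpha+d)}$ down to working sets of radius $c\,n^{-1/(2\alpha+d)}$. Rates, however, show neither what localization costs nor whether it matters that the working sets are disjoint. In this work, we determine the exact minimax risk over a Sobolev ball among all methods of this radius, as the dimension tends to infinity. It exceeds the unrestricted minimax risk by a factor $\Pi(c)^{2\alpha}$, where $\Pi$ is given by complete elliptic integrals. The factor is infinite for $c\le1$, and $\log\Pi(c)\sim4e^{-2\pi c/e}$ for large $c$. We further show that SVMs with overlapping working sets attain this risk. Finally, we prove that every method based on disjoint cells of the same size is strictly worse, with a relative loss that decays at best like $c^{-2}$.

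## 1 Introduction

Given a training set $D=((x_1,y_1),\dots,(x_n,y_n))$ with inputs in $\mathbb R^d$, least squares regression asks for an estimate of the conditional mean of the label. An SVM with reproducing kernel Hilbert space (RKHS) $H$, trained on a working set $I\subset\{1,\dots,n\}$, returns
$$\operatorname*{arg\,min}_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i\in I}(y_i-f(x_i))^2. \tag{1}$$
The cost of solving (1) grows faster than $|I|$, so one often solves many small problems in place of one large problem.

Two ways of choosing local working sets are common. The first partitions the input space. Eberts and Steinwart (2015) train one Gaussian SVM on each cell of a Voronoi partition. For targets of smoothness $\alpha$, they show that this VP-SVM learns with rate $n^{-2\alpha/(2\alpha+d)+\xi}$ for all $\xi>0$. The smallest cell radius their theorem admits is
$$r=c\,n^{-1/(2\alpha+d)}, \tag{2}$$
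where $c>0$ is arbitrary. Mücke (2019) treats general kernels. Hamm and Steinwart (2021) treat data-dependent partitions and replace $n^\xi$ by $\log^{d+1}n$.

The second way centers a working set at each test point (Bottou and Vapnik, 1992). Hable (2013) proves consistency of such SVMs, Zakai and Ritov (2009) relate consistency to locality, and Allison et al. (2026) analyze nearest neighbor Gaussian process regression.

These results do not determine how the best possible risk depends on $c$, or which kind of working set is better. Exact minimax constants are known for unrestricted methods, both in fixed dimension (Pinsker, 1980; Nussbaum, 1985) and for sample sizes polynomial in $d$ (Lu et al., 2024). Pinsker's optimal smoother does not have compact support, and we are not aware of a counterpart of his constant under the constraint (2).

In this article, we compute that counterpart for large $d$, and show that overlapping working sets attain it while disjoint ones cannot. Section 2 describes the learning methods. Section 3 reduces their analysis to a problem in Fourier analysis. Section 4 solves this problem and adds an estimate for Gaussian RKHSs. The main results, Theorems 7 and 9, are in Section 5. All proofs are collected in Section 6.

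## 2 Description of the Local Learning Methods

Let $X$ be the closed unit ball of $\mathbb R^d$, let $v_d$ be its volume, and let $B_r(x)$ be the closed ball with center $x$ and radius $r$. We fix $\alpha,\sigma>0$, write $\hat f(\omega)=\int f(x)e^{-i\langle\omega,x\rangle}dx$, and use the normalized Sobolev norm
$$\|f\|_\alpha^2:=\frac1{v_d(2\pi)^d}\int_{\mathbb R^d}(1+\|\omega\|^2)^\alpha|\hat f(\omega)|^2\,d\omega .$$
The following assumptions hold throughout.

**(P)** The inputs are independent and follow the uniform distribution $\mathrm P_X$ on $X$. The labels are $y_i=f(x_i)+\varepsilon_i$, with independent $\mathcal N(0,\sigma^2)$ noise and $\|f\|_\alpha\le1$.

**(T)** We let $d\to\infty$ and measure the risk on $T:=(1-\tau)X$. Here $n=n_d$ and $\tau=\tau_d$ satisfy $d\tau\to0$ and $\tau n^{1/(2\alpha+d)}\to\infty$.

Such a $\tau$ exists whenever $n^{1/(2\alpha+d)}/d\to\infty$. There is no upper bound on $n$. Note that $\mathrm P_X(T)\to1$, and that for fixed $c$ and large $d$ we have $B_r(x)\subset X$ for all $x\in T$.

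The worst-case excess risk of a learning method and the benchmark for it are
$$\mathcal E(f_D):=\sup_{\|f\|_\alpha\le1}\mathbb E\int_T(f_D-f)^2\,d\mathrm P_X,\qquad \mathcal E_0:=\Big(\frac ed\Big)^{2\alpha}n^{-\frac{2\alpha}{2\alpha+d}} .$$
For $r$ as in (2), put $W:=c/e$ and $N:=nr^d=c^dn^{2\alpha/(2\alpha+d)}$. Thus $N$ is the expected number of samples in $B_r(x)$. All methods may use every input $x_i$ and an independent randomization. Only their access to the labels is restricted.

- A method is **$r$-local** if $f_D(x)$ uses only the labels with $x_i\in B_r(x)$.
- A method is **cellwise** if, without looking at the labels, it chooses a partition $A_1,\dots,A_m$ of $X$ and working sets $I_1,\dots,I_m$, and then uses on $A_j$ only the labels indexed by $I_j$. We require $\max_j|I_j|\le e^{o(d)}N$ and $\sum_j|I_j|\le e^{o(d)}n$ with probability tending to one.

**Example 1.** Let $c>1$. Consider a VP-SVM whose cells are built from the inputs and lie in balls of radius $r$ centered in $X$. It is cellwise, whatever kernels and per-cell parameter selection it uses. Indeed, $X$ has an $(r/d)$-net with at most $(3d/r)^d$ points, and each cell lies within $(1+1/d)r$ of one of them. By Chernoff's bound, some cell holds more than $17N$ samples with probability at most $(3d/r)^d2^{-17N}$. This tends to zero, since $N=c^{d+2\alpha}r^{-2\alpha}$.

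We now modify the VP-SVM so that its working sets overlap. For $\delta\in(0,1/2)$, take a $\mathbb Z^d$-periodic, $\delta r$-separated $\delta r$-net of $\mathbb R^d$. Apply a uniform random shift and a uniform random rotation to it. On the Voronoi cell with center $z$, predict with the SVM (1) trained on the samples in $B_{(1-\delta)r}(z)$. We call this method the **overlapping SVM**. For $\delta=0$, the name refers to the SVM that is trained on $B_r(x)$ to predict at $x$.

The overlapping SVM is $r$-local. For $\delta>0$ it needs at most $(3/\delta)^dn/N$ working sets to predict on $T$, each of expected size at most $N$. For fixed $d$, their number and size therefore have the same order in $n$ as for the VP-SVM.

## 3 An Oracle Inequality for Overlapping SVMs

Our first result says that an overlapping SVM competes with every convolution smoother that fits into its working sets.

**Theorem 2.** Let $\delta\in[0,1/2)$ and $r\le\tau$. There is a continuous radial kernel such that the overlapping SVM with $\lambda=\sigma^2/n$ satisfies
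$$\mathcal E(f_D)\le\sup_{\omega\ne0}\frac{|1-\hat\psi(\omega)|^2}{\|\omega\|^{2\alpha}}+(1+\sigma^2)\frac{v_d}n\|\psi\|_2^2 \tag{3}$$
for all real radial $\psi\in L_2(\mathbb R^d)$ supported in $B_{(1-2\delta)r}(0)$.

It is convenient to measure frequencies by $t=r\|\omega\|/d$ and to write $\hat\psi(\omega)=h(t)$. Plancherel's theorem and Stirling's formula, in the form $d\,v_d^2(d/2\pi)^d\sim e^d/\pi$, then give
$$\|\omega\|^{-2\alpha}=\Big(\frac Wt\Big)^{2\alpha}\mathcal E_0,\qquad \frac{v_d}n\|\psi\|_2^2=e^{o(d)}\,\mathcal E_0\,W^{-d}\int_0^\infty h(t)^2t^{d-1}dt . \tag{4}$$

For lower bounds we follow Pinsker (1980) in using Gaussian priors.

**Lemma 3.** Fix $0<t_0<t_1<t_2$. Let $\omega$ be a rotation invariant random vector such that $r\|\omega\|/d$ lies in $[t_0,t_1]$ with probability tending to one, and each of its moments is bounded in $d$. Put $\rho:=(r/(t_2d))^\alpha$, and let $F$ be the centered Gaussian field with covariance $\rho^2\,\mathbb E\cos\langle\omega,x-x'\rangle$.

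Suppose that $f_D(x)$ uses only the labels in a set $I(x)$ chosen without looking at the labels. Let $\operatorname{var}(x)$ be the conditional variance of $F(x)$ given the inputs, the randomization, and $(F(x_i)+\varepsilon_i)_{i\in I(x)}$. If $\mathbb E\int_T\operatorname{var}\,d\mathrm P_X\ge(1-o(1))\rho^2$, then
$$\liminf\ \mathcal E(f_D)/\mathcal E_0\ge(W/t_2)^{2\alpha}.$$

## 4 Estimates for Frequency Responses and Gaussian RKHSs

By (4), a good response $h$ stays near one as long as possible and is bounded by roughly $(W/t)^{d/2}$. Locality forces $h$ to be entire of exponential type $d$. We are thus led to an obstacle problem for $d^{-1}\log|h|$. This point of view comes from weighted potential theory (Saff and Totik, 1997) and from the theory of Beurling–Malliavin multipliers (Koosis, 1992). Here the problem has an explicit solution.

For a modulus $\theta\in(0,1)$, let
$$\mathsf K=\int_0^{\pi/2}\frac{d\phi}{\sqrt{1-\theta^2\sin^2\phi}},\qquad \mathsf E=\int_0^{\pi/2}\sqrt{1-\theta^2\sin^2\phi}\,d\phi,$$
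and let $\mathsf K',\mathsf E'$ be the same integrals for the modulus $\sqrt{1-\theta^2}$. Put
$$b:=\mathsf K/\pi,\qquad a:=\theta b,\qquad \Lambda:=(1+\theta^2)\mathsf K'-2\mathsf E' .$$

**Lemma 4.** The equation
$$c=e\sqrt{ab}\;e^{b\Lambda} \tag{5}$$
defines an increasing homeomorphism from $\theta\in(0,1)$ to $c\in(1,\infty)$. For corresponding $\theta$ and $c$, we have $a<W<b$. Moreover, there is a Lipschitz subharmonic function $U$ on $\mathbb C$ with the following properties.

1. $U(z)=U(-z)=U(\bar z)$ and $U(z)=|\operatorname{Im}z|-\frac12\log(2+|z|)+O(1)$.
2. $U$ is harmonic outside $\mathcal F:=\{t\in\mathbb R:|t|\le a\text{ or }|t|\ge b\}$.
3. $U(t)\le\min\{0,\frac12\log(W/|t|)\}$ on $\mathbb R$, with equality on $\mathcal F$.
4. $U<0$ on $(a,\infty)$, and $U(t)/(t-a)^{3/2}$ has a negative limit as $t\downarrow a$.

The next theorem identifies $a$ as the highest frequency that a local smoother can pass.

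**Theorem 5.** Fix $c>1$, and let $a,b,U$ be as in Lemma 4.

(i) Let $L>0$ and let $H$ be entire with $|H(z)|\le Ce^{L|\operatorname{Im}z|}$ for some $C$. If $|H(t)|\le\min\{1,(W/|t|)^{L/2}\}$ on $\mathcal F$, then $|H|\le e^{LU}$ on $\mathbb C$.

(ii) There are even entire functions $h_d$, real on $\mathbb R$, such that $|h_d(z)|\le C_d(1+|z|)^{C_d}e^{(d+o(d))|\operatorname{Im}z|}$ and
$$\sup_{t>0}\frac{|1-h_d(t)|}{t^\alpha}\le\frac{1+o(1)}{a^\alpha},\qquad\int_0^\infty h_d(t)^2t^{d-1}dt\le e^{o(d)}W^d .$$

For cellwise methods, we have to bound the volume on which a single working set is informative. Let $\Phi$ be the canonical feature map of the Gaussian kernel $\exp(-\|x-x'\|^2/\gamma^2)$ on $\mathbb R^d$, and let
$$g(\kappa):=(1+\kappa)\log(1+\kappa)-\kappa\log\kappa .$$

**Lemma 6.** For all $\kappa,\eta>0$ there are $p,\beta>1$ such that, for all $d\ge1$, $\gamma>0$, and trace class operators $0\le Q\le \mathrm{id}$,
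$$\int_{\mathbb R^d}\langle\Phi(x),Q\Phi(x)\rangle^p\,dx\le\big((1+\eta)\pi e\gamma^2\kappa(1+\kappa)\big)^{d/2}\big(e^{-dg(\kappa)}\operatorname{tr}Q\big)^\beta .$$

The proof combines the tensorization argument of King (2003) with the rotation argument of Lieb (1990) and Carlen (1991). Related entropy inequalities for coherent states appear in De Palma et al. (2017).

## 5 Optimal Constants for Least Squares Regression

### 5.1 Local Methods

For $c>1$, let $\theta$ solve (5) and define
$$\Pi(c):=\frac Wa=\frac1{\sqrt\theta}\exp\Big(\frac{\mathsf K}\pi\big((1+\theta^2)\mathsf K'-2\mathsf E'\big)\Big)>1 .$$

**Theorem 7.** Assume (P) and (T). The infimum of $\mathcal E(f_D)$ over all methods is $(1+o(1))\mathcal E_0$. For fixed $c>1$,
$$\inf_{f_D\ r\text{-local}}\mathcal E(f_D)=(1+o(1))\,\Pi(c)^{2\alpha}\,\mathcal E_0 . \tag{6}$$
If $(1-2\delta)c>1$, the overlapping SVM of Theorem 2 satisfies
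$$\limsup\ \mathcal E(f_D)/\mathcal E_0\le\Pi\big((1-2\delta)c\big)^{2\alpha}. \tag{7}$$
For $c\le1$, the infimum in (6) divided by $\mathcal E_0$ tends to infinity.

Thus the overlapping SVM with $\delta=0$ is asymptotically optimal among all $r$-local methods, linear or not. Since $\Pi$ is continuous, small $\delta>0$ come arbitrarily close. The same constant governs nearest neighbor methods.

**Corollary 8.** For $c>1$, (6) also holds for the infimum over all methods that predict at $x$ from the labels of the $\lceil N\rceil$ inputs nearest to $x$.

### 5.2 Cellwise Methods

For $c>1$, let $\kappa>0$ solve $g(\kappa)=\log c$ and define
$$\Pi_{\rm cell}(c):=\frac W{\sqrt{\kappa(1+\kappa)}}=\frac1e\Big(1+\frac1\kappa\Big)^{\kappa+1/2}.$$

**Theorem 9.** Assume (P) and (T), and fix $c>1$. Every cellwise method satisfies
$$\liminf\ \mathcal E(f_D)/\mathcal E_0\ \ge\ \Pi_{\rm cell}(c)^{2\alpha}\ >\ \Pi(c)^{2\alpha}.$$
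Moreover, $\Pi_{\rm cell}(c)/\Pi(c)\to\sqrt2$ as $c\downarrow1$, and
$$\log\Pi(c)\sim4e^{-2\pi c/e},\qquad\log\Pi_{\rm cell}(c)\sim\frac{e^2}{12c^2}\qquad(c\to\infty). \tag{8}$$

By Example 1, no choice of input-based partition, kernels, or per-cell validation lets a VP-SVM of radius $r$ match (6). Some rounded values are:

| $c$ | 1.5 | 2 | 3 |
|---|---|---|---|
| $\Pi(c)$ | 1.18 | 1.04 | 1.004 |
| $\Pi_{\rm cell}(c)$ | 1.43 | 1.19 | 1.075 |

Cellwise methods may reuse each sample $e^{o(d)}$ times on average. To beat $\Pi_{\rm cell}$ with working sets of size $N$, an overlap exponential in $d$ is therefore necessary. By (7), it is also sufficient.

Let us finally note the limits of these results. The kernel in Theorem 2 solves a concave maximization problem and depends on $n,d,\alpha,\sigma,c,\delta$. We do not show that a Gaussian kernel attains (6). For cellwise methods we prove only the lower bound, which is all that the separation requires.

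## 6 Proofs

### 6.1 Proofs of Section 3

**Proof of Theorem 2.** For $x\in T$, let $\Xi=(\xi_i)$ list the differences $x_i-x$ over the working set used at $x$. The training ball contains $B_{(1-2\delta)r}(x)$ and lies in $B_r(x)\subset X$. The law of the random net is invariant under rigid motions. Hence the law of $\Xi$ is rotation invariant and does not depend on $x$.

For weights $w=w(\Xi)$ with $V_w:=\sigma^2\,\mathbb E\sum_iw_i^2<\infty$, put
$$G_w(\omega):=\mathbb E\Big|1-\sum_iw_ie^{i\langle\omega,\xi_i\rangle}\Big|^2,\qquad J(w):=\sup_\omega\frac{G_w(\omega)}{(1+\|\omega\|^2)^\alpha}+V_w .$$
The rule $\sum_iw_iy_i$ has excess risk at most
$$v_d^{-1}\int_{\mathbb R^d}\mathbb E\Big|f(x)-\sum_iw_if(x+\xi_i)\Big|^2dx+V_w,$$
and this is at most $J(w)$ by Plancherel's theorem. For $w_i=v_d\psi(\xi_i)/n$, the sum inside $G_w$ has mean $\hat\psi(\omega)$ and variance at most $v_d\|\psi\|_2^2/n$. Also $V_w=\sigma^2v_d\|\psi\|_2^2/n$. So $J(w)$ is at most the right-hand side of (3).

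It remains to find an SVM that minimizes $J$, which we do by a standard saddle point argument. Let $\mathcal M$ be the set of rotation invariant measures $\mu$ with $\int(1+\|\omega\|^2)^\alpha d\mu\le1$. It is convex and weakly compact. Put
$$R(w,\mu):=\int G_w\,d\mu+V_w,\qquad k_\mu(x,x'):=\int e^{i\langle\omega,x-x'\rangle}d\mu(\omega).$$
Minimizing separately for each $\Xi$ shows that $R(\cdot,\mu)$ is minimized by
$$w^\mu=\big((k_\mu(\xi_i,\xi_j))_{i,j}+\sigma^2\mathrm{id}\big)^{-1}(k_\mu(\xi_i,0))_i .$$
These are the weights of the SVM with kernel $k_\mu$ and $\lambda=\sigma^2/n$.

The function $\Gamma(\mu):=R(w^\mu,\mu)$ is an infimum of weakly continuous affine functions, so it has a maximizer $\mu^*\in\mathcal M$. For $\mu\in\mathcal M$ and $\mu_s:=(1-s)\mu^*+s\mu$,
$$\Gamma(\mu^*)\ge\Gamma(\mu_s)\ge(1-s)\Gamma(\mu^*)+sR(w^{\mu_s},\mu).$$
Thus $R(w^{\mu_s},\mu)\le\Gamma(\mu^*)$. Letting $s\downarrow0$, Fatou's lemma gives $R(w^{\mu^*},\mu)\le\Gamma(\mu^*)$. Since $G_{w^{\mu^*}}$ is radial,
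$$J(w^{\mu^*})=\sup_{\mu\in\mathcal M}R(w^{\mu^*},\mu)\le\Gamma(\mu^*)\le J(w)$$
for all $w$. ∎

**Proof of Lemma 3.** Put $\ell:=\sqrt r/d$ and $\chi(x):=\chi_0((\|x\|-1)/\ell)$. Here $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. Since $d\ell\to0$, both $\|\chi\|_2^2$ and the volume of the support of $\chi$ are $(1+o(1))v_d$. The radial form of the Laplacian gives $|\Delta^j\chi|\le C_j\ell^{-2j}$ and $|\Delta(\chi^2)|\le C\ell^{-2}$, with constants independent of $d$.

We first show that $\|\chi F\|_\alpha\le1$ with probability tending to one. The variable $\|\chi F\|_2^2$ has mean $(1+o(1))\rho^2v_d$. With an independent copy $\omega'$ of $\omega$, its variance is
$$2\rho^4\,\mathbb E\big|\widehat{\chi^2}(\omega-\omega')\big|^2\le C\rho^4v_d^2\,\mathbb E\min\{1,(\ell\|\omega-\omega'\|)^{-4}\}=o(\rho^4v_d^2).$$
In the last step we used that $\ell\|\omega\|\to\infty$ in probability and that $\omega,\omega'$ are asymptotically orthogonal.

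Fix $t'\in(t_1,t_2)$. By the above, the frequencies of norm at most $t'd/r$ contribute at most $(t'/t_2)^{2\alpha}+o_P(1)$ to $\|\chi F\|_\alpha^2$. The other frequencies have expected contribution
$$(1+o(1))\,\rho^2\,\mathbb E\Big[(1+\|\omega+\zeta\|^2)^\alpha\,\mathbf 1\{\|\omega+\zeta\|>t'd/r\}\Big],$$
where $\zeta$ is independent of $\omega$ and has density proportional to $|\hat\chi|^2$. We have $\mathbb E\|\zeta\|^{4j}=\|\Delta^j\chi\|_2^2/\|\chi\|_2^2=O(\ell^{-4j})$. Hence all moments of $r\|\zeta\|/d=\sqrt r\,\ell\|\zeta\|$ tend to zero. By the Cauchy–Schwarz inequality, the last display tends to zero as well. This proves the claim.

Now generate the labels from $f=\chi F$, which equals $F$ on $X$. For fixed $M>0$, the claim gives
$$\mathcal E(f_D)\ge\mathbb E\int_T\min\{(f_D-F)^2,M\rho^2\}\,d\mathrm P_X-o(\rho^2).$$
Given the information available at $x$, the variable $F(x)$ is normal with variance $\operatorname{var}(x)\le\rho^2$. The conditional expectation of the integrand is smallest when $f_D(x)$ is the conditional mean. It is therefore at least $\operatorname{var}(x)\,\mathbb E\min\{Z^2,M\}$, with $Z$ standard normal. Let $d\to\infty$ and then $M\to\infty$, and use $\rho^2=(W/t_2)^{2\alpha}\mathcal E_0$. ∎

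### 6.2 Proofs Related to the Estimates of Section 4

**Proof of Lemma 4.** We use Legendre's relation $\mathsf E\mathsf K'+\mathsf E'\mathsf K-\mathsf K\mathsf K'=\pi/2$ and the derivatives
$$\frac{d\mathsf K}{d\theta}=\frac{\mathsf E-(1-\theta^2)\mathsf K}{\theta(1-\theta^2)},\qquad\frac{d\mathsf E}{d\theta}=\frac{\mathsf E-\mathsf K}\theta,$$
see DLMF (Chapter 19). They yield
$$\frac{d\Lambda}{d\theta}=\frac{\theta^2\mathsf K'-\mathsf E'}\theta,\qquad\frac{d\log c}{d\theta}=\frac{2\mathsf E\mathsf K'}{\pi\mathsf K}\,\frac{d\mathsf K}{d\theta}>0 . \tag{9}$$
As $\theta\to0$ we have $\mathsf K=\pi/2+O(\theta^2)$, $\mathsf K'=\log(4/\theta)+o(1)$ and $\mathsf E'\to1$, so $c\to1$. As $\theta\to1$, the inequality $W>a$ proved below gives $c\to\infty$.

Let $S(z)=\sqrt{(z^2-a^2)(z^2-b^2)}$ be the branch on the upper half-plane with $S(z)\sim z^2$ at infinity. Its boundary values on $(0,a)$, $(a,b)$ and $(b,\infty)$ are $-|S|$, $i|S|$ and $|S|$, respectively. The substitutions $t=a\sin\phi$ and $t=b\sqrt{1-(1-\theta^2)\sin^2\phi}$ give
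$$\int_0^a\frac{dt}{|S|}=\frac{\mathsf K}b,\quad\int_0^a\frac{t^2dt}{|S|}=b(\mathsf K-\mathsf E),\quad\int_a^b\frac{dt}{|S|}=\frac{\mathsf K'}b,\quad\int_a^b\frac{t^2dt}{|S|}=b\mathsf E' .$$
Put $m_0:=b^2(1-\mathsf E/\mathsf K)$. By these formulas and Legendre's relation,
$$\int_0^a\frac{t^2-m_0}{|S|}\,dt=0,\qquad\int_a^b\frac{t^2-m_0}{|S|}\,dt=\frac12 . \tag{10}$$
In particular $0<m_0<a^2$, and $2(t^2-m_0)/|S(t)|$ is the density of a random variable $Z$ with values in $(a,b)$.

We next show that $\mathbb E\log Z=\log W$. The involution $t\mapsto ab/t$ of $(a,b)$ preserves $dt/|S|$ and changes the sign of $\log(t/\sqrt{ab})$. Moreover, $(|S|/t)'=-(t^2-a^2b^2/t^2)/|S|$. Symmetrizing and integrating by parts, we find
$$\mathbb E\log\frac Z{\sqrt{ab}}=\int_a^b\frac{t^2-a^2b^2/t^2}{|S|}\log\frac t{\sqrt{ab}}\,dt=\int_a^b\frac{|S|}{t^2}\,dt=\int_a^b\frac{a^2+b^2-2t^2}{|S|}\,dt=b\Lambda .$$
By (5), this is the claim, and $a<W<b$ follows.

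On the closed upper half-plane define
$$P(z):=-i\int_0^z\frac{\zeta^2-m_0}{S(\zeta)}\,d\zeta,\qquad U(z):=\operatorname{Re}\int_0^z\frac{P(\zeta)}\zeta\,d\zeta,$$
and extend $U$ by $U(\bar z)=U(z)$. From $P(-\bar z)=\overline{P(z)}$ we get $U(-z)=U(z)$. By (10), the boundary values of $P$ are as follows:

- On $[0,a]$, $\operatorname{Re}P=0$ and $\operatorname{Im}P\le0$.
- On $[a,b]$, $P(t)=-\frac12\Pr(Z\le t)$.
- On $[b,\infty)$, $\operatorname{Re}P=-\frac12$ and $\operatorname{Im}P\le0$.

Since $P'(z)=-i+O(|z|^{-2})$, these values and the symmetry give $P(z)=-iz-\frac12+O(1/|z|)$. This proves property 1.

The function $P(z)/z$ is bounded and continuous. So $U$ is Lipschitz, and it is $C^1$ on each closed half-plane. Its upward normal derivative on $\mathbb R$ is $-\operatorname{Im}(P(t)/t)$, which is nonnegative and vanishes off $\mathcal F$. Hence $U$ is subharmonic and has property 2.

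Finally, integrating $tU'(t)=\operatorname{Re}P(t)$ gives
$$U(t)=\tfrac12\,\mathbb E\min\{0,\log(Z/|t|)\},\qquad t\in\mathbb R .$$
Jensen's inequality yields property 3. Property 4 holds because the density of $Z$ is asymptotic to a positive multiple of $(t-a)^{-1/2}$ at $a$. ∎

**Proof of Theorem 5.** (i) The continuous function $v:=\max\{0,\log|H|-LU\}$ is subharmonic outside $\mathcal F$ and vanishes on $\mathcal F$. It is therefore subharmonic on $\mathbb C$. By property 1 it grows at most logarithmically. The Phragmén–Lindelöf principle on $\mathbb C\setminus[b,\infty)$ gives $v=0$.

(ii) We use the following result of Hörmander (1990, Theorem 4.4.2). If $\varphi$ is subharmonic on $\mathbb C$ and $\int|q|^2e^{-\varphi}<\infty$, then $\bar\partial u=q$ has a solution with
$$\int|u|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|q|^2e^{-\varphi}.$$
Below, $C$ denotes constants depending only on $c$.

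Let $j:=\lceil\sqrt d\,\rceil$ and $L:=d/2+2j+11$. Choose a smooth $\vartheta:\mathbb C\to[0,1]$ with $|\nabla\vartheta|\le CL$ that equals one within distance $1/L$ of $\{\pm a\}$ and vanishes beyond distance $2/L$. Apply Hörmander's result to $\varphi=2LU$ and $q=\bar\partial\vartheta/(z^2-a^2)$. Since $U$ is Lipschitz and $U(\pm a)=0$, we have $\int|q|^2e^{-\varphi}\le CL^2$.

The function $\Psi:=\vartheta-(z^2-a^2)u$ is entire, and it satisfies $\Psi(\pm a)=1$ and $\int|\Psi|^2e^{-\varphi}(1+|z|)^{-8}\le CL^2$. The mean value inequality on discs of radius $1/L$ gives
$$|\Psi(z)|\le CL^2(1+|z|)^4e^{LU(z)} . \tag{11}$$
Averaging $\Psi(\pm z)$ and $\overline{\Psi(\pm\bar z)}$, we may assume that $\Psi$ is even and real on $\mathbb R$. Define
$$\phi(z):=(z/a)^{2j+1}\Psi(z)^2,\qquad h_d(z):=1-\int_0^z\phi\Big/\int_0^\infty\phi .$$

For $t\ge W$, (11) and property 3 give $\phi(t)\le e^{o(d)}(W/t)^{d/2+2}$, so the denominator is finite. Cauchy's estimate gives $|\Psi'|\le CL^3$ on $[a,a+1]$, so the denominator is at least $1/(CL^3)$. The function $h_d$ is even and has the required growth, since $2L=d+o(d)$. It decreases from one to zero on $[0,\infty)$.

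For $t\ge W$ we obtain $h_d(t)\le e^{o(d)}(W/t)^{d/2+1}$. Together with $h_d\le1$, this proves the integral bound. For $t\le a$ we have $1-h_d(t)\le CL^7(t/a)^{2j+2}$. For fixed $a'<a$, the ratio $(1-h_d(t))/t^\alpha$ thus tends to zero uniformly on $(0,a']$. On $[a',\infty)$ it is at most $(a')^{-\alpha}$. Letting $a'\uparrow a$ completes the proof. ∎

**Proof of Lemma 6.** For integrable $f\ge0$, put $\Sigma_f:=\int f(x)\,\Phi(x)\otimes\Phi(x)\,dx$. Fix $1<q<s<\infty$, and write $\|\cdot\|_s$ for the Schatten norm of an operator. Let $C_*$ be the supremum of $\|\Sigma_f\|_s/\|f\|_q$ over Gaussian functions $f$ on $\mathbb R$. We first prove
$$\|\Sigma_f\|_s\le C_*^d\|f\|_q\qquad\text{for }0\le f\in L_1(\mathbb R^d)\cap L_q(\mathbb R^d). \tag{12}$$

*Step 1: tensorization.* For $f$ on $\mathbb R\times\mathbb R^{d-1}$, put $\tilde f(x):=\|\Sigma_{f(x,\cdot)}\|_s$ and write $\Sigma_{f(x,\cdot)}=\tilde f(x)R_x$ with $R_x\ge0$ and $\|R_x\|_s\le1$. Let $Vu:=\int\tilde f^{1/2}u\,\Phi\,dx$ for $u\in L_2(\mathbb R)$. Let $R$ act on vector-valued functions by multiplication with $R_x$. Since the kernel is a product kernel,
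$$\Sigma_f=(V\otimes\mathrm{id})R(V^*\otimes\mathrm{id}),\qquad \Sigma_{\tilde f}=VV^* .$$
For positive operators, $\operatorname{tr}(R^{1/2}AR^{1/2})^s\le\operatorname{tr}(R^{s/2}A^sR^{s/2})$ (Araki, 1990). Take $A=V^*V\otimes\mathrm{id}$, and let $(\mu_i,e_i)$ be the eigenpairs of $V^*V$. Then
$$\|\Sigma_f\|_s^s\le\sum_i\mu_i^s\int e_i(x)^2\operatorname{tr}R_x^s\,dx\le\|\Sigma_{\tilde f}\|_s^s . \tag{13}$$

*Step 2: Gaussian maximizers.* Fix $\epsilon>0$ and put $\varrho(x):=e^{-\epsilon\|x\|^2}$. Let $C_\epsilon$ be the supremum of $\|\Sigma_{\varrho f}\|_s$ over $f\ge0$ in the unit ball of $L_q(\mathbb R)$. By (13) and induction, $\|\Sigma_{\varrho f}\|_s\le C_\epsilon^d\|f\|_q$ on $\mathbb R^d$.

Let $p$ and $s'$ be conjugate to $q$ and $s$. The map $f\mapsto\Sigma_{\varrho f}$ is compact, because $\varrho\,\Phi\otimes\Phi$ is an $L_p$-limit of simple functions with values in the Schatten class. So $C_\epsilon$ is attained at some $f$ with $\|f\|_q=1$. Choose $Q_0\ge0$ with $\|Q_0\|_{s'}=1$ and $\operatorname{tr}(Q_0\Sigma_{\varrho f})=C_\epsilon$. The equality case of Hölder's inequality shows that $f^{q-1}$ is proportional to $\varrho\langle\Phi,Q_0\Phi\rangle\le\varrho$. Hence the density $f^q$ has finite variance.

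Call a density extremal if its $q$-th root attains $C_\epsilon$. Let $Z,Z'$ be independent with extremal density $f^q$, and put $f_2(x,y):=f(\frac{x+y}{\sqrt2})f(\frac{x-y}{\sqrt2})$. Rotation invariance and (13) give
$$C_\epsilon^2=\|\Sigma_{\varrho f_2}\|_s\le C_\epsilon\|\Sigma_{\varrho f_1}\|_s,\qquad f_1(x):=\|f_2(x,\cdot)\|_q .$$
So the density $f_1^q$ of $(Z+Z')/\sqrt2$ is extremal. Exchanging $x$ and $y$ shows the same for $(Z-Z')/\sqrt2$.

Taking one difference and then repeated sums, we obtain extremal densities of normalized sums of centered i.i.d. variables. They converge in $L_1$ to a normal density (Prokhorov, 1952), so their $q$-th roots converge in $L_q$. A Gaussian function therefore attains $C_\epsilon$, and $C_\epsilon\le C_*$. Letting $\epsilon\to0$ proves (12).

*Step 3: the constant.* Put $\beta:=p/s'>1$. We have
$$\int f\,\langle\Phi,Q\Phi\rangle\,dx=\operatorname{tr}(Q\Sigma_f)\le(\operatorname{tr}Q)^{1/s'}\|\Sigma_f\|_s .$$
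By duality, (12) gives $\int\langle\Phi,Q\Phi\rangle^pdx\le C_*^{pd}(\operatorname{tr}Q)^\beta$.

For the normal density $f$ with variance $\gamma^2y(1+y)/2$, the eigenvalues of $\Sigma_f$ are $y^i/(1+y)^{i+1}$, $i\ge0$ (Rasmussen and Williams, 2006, Section 4.3.1). Let $g_s(y)$ be their Rényi entropy of order $s$. Then
$$\log C_*^p=\frac{\log q}{2(q-1)}+\frac12\log(\pi\gamma^2)+\sup_{y>0}\Big(\frac12\log\big(y(1+y)\big)-\beta g_s(y)\Big).$$
The first term is at most $1/2$. Keep $\beta$ fixed and let $p\to\infty$, so that $s\downarrow1$ and $g_s\uparrow g$. Since $g_s(y)\ge\log(1+y)$, the supremum can be restricted to a fixed compact interval. By Dini's theorem, it converges to the supremum with $g$ in place of $g_s$.

With $u=\log(1+1/y)$, the derivative of $\frac12\log(y(1+y))$ divided by $g'(y)$ equals $\sinh(u)/u$. This decreases from $\infty$ to $1$ as $y$ increases. We can thus choose $\beta>1$ such that the limiting supremum is attained at $y=\kappa$. Taking $p$ large gives the assertion. ∎

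### 6.3 Proofs Related to the Optimal Constants

**Proof of Theorem 7.** *Upper bound.* Choose $1<c_0<c_1<(1-2\delta)c$ and put $r_1:=c_1n^{-1/(2\alpha+d)}$. Take $h_d$ from Theorem 5(ii) for $c_0$, and define $\psi\in L_2(\mathbb R^d)$ by $\hat\psi(\omega)=h_d(r_1\|\omega\|/d)$.

As $h_d$ is even, $\hat\psi$ extends to an entire function on $\mathbb C^d$. We have $|\operatorname{Im}(\sum_j\omega_j^2)^{1/2}|\le\|\operatorname{Im}\omega\|$. By the Paley–Wiener–Schwartz theorem, $\psi$ is supported in a ball about zero of radius $(1+o(1))r_1$, which is at most $(1-2\delta)r$ for large $d$. Theorem 2, together with (4) for $c_1$, gives
$$\frac{\mathcal E(f_D)}{\mathcal E_0}\le(1+o(1))\Big(\frac{c_1}{c_0}\,\Pi(c_0)\Big)^{2\alpha}+e^{o(d)}\Big(\frac{c_0}{c_1}\Big)^d .$$
Letting $d\to\infty$ and then $c_0\uparrow(1-2\delta)c$ proves (7).

*Lower bound.* Fix $a<t_0<t_1<t_2<b$. In Lemma 3, let $r\|\omega\|/d$ be uniform on $[t_0,t_1]$ with probability $1-1/d$, and uniform on $[0,t_0]$ otherwise. Take $I(x)=\{i:x_i\in B_r(x)\}$. The following estimates are uniform in $x\in T$.

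The conditional mean of $F(x)$ is $\sum_iw_iy_i$, with weights that depend on the inputs and vanish outside $I(x)$. Hence
$$\rho^2\ge\mathbb E\operatorname{var}(x)=\rho^2\,\mathbb E\Big|1-\sum_iw_ie^{i\langle\omega,x_i-x\rangle}\Big|^2+\sigma^2\,\mathbb E\sum_iw_i^2 .$$
We average out the inputs, in the spirit of Opper and Vivarelli (1999). The function $\psi(\xi):=v_d^{-1}\sum_i\mathbb E[w_i\mid x_i=x+\xi]$ is supported in $B_r(0)$. It satisfies
$$\mathbb E\sum_iw_ie^{i\langle\omega,x_i-x\rangle}=\hat\psi(-\omega)\quad\text{for fixed }\omega,\qquad \frac{v_d}n\|\psi\|_2^2\le\mathbb E\sum_iw_i^2 .$$
Jensen's inequality gives
$$\rho^2\ge\mathbb E\operatorname{var}(x)\ge\rho^2\,\mathbb E|1-\hat\psi(\omega)|^2+\sigma^2\frac{v_d}n\|\psi\|_2^2 . \tag{14}$$

By convexity, (14) remains true when $\psi$ is averaged over rotations. Then $\hat\psi(\omega)=h(r\|\omega\|/d)$, where $h$ is even, entire, real on $\mathbb R$, and bounded by $\|\psi\|_1e^{d|\operatorname{Im}z|}$. From (14) and (4),
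$$\int_0^{t_0}(1-h)^2dt\le t_0d,\qquad\int_0^\infty h^2t^{d-1}dt\le e^{o(d)}W^d . \tag{15}$$

To turn these into pointwise bounds, let $\eta:=\min\{1,1/b\}$ and
$$H(z):=\Big(\frac{\sin\eta z}{\eta z}\Big)^2\int_{-1/d}^{1/d}h(z+u)^2\,du .$$
By (15), $H(t)\le e^{o(d)}$ for $|t|\le a$, and $H(t)\le e^{o(d)}(W/|t|)^{d+1}$ for $|t|\ge b$. Theorem 5(i) with $L=2d+2$ gives $|H|\le e^{o(d)+(2d+2)U}$.

On a neighborhood of $[t_0,t_1]$, the function $U$ is below a negative constant, and the first factor of $H$ is bounded away from zero. Integrating over this neighborhood gives $\int_{t_0}^{t_1}h^2dt\to0$. So (14) yields $\mathbb E\operatorname{var}(x)\ge(1-o(1))\rho^2$. Applying Lemma 3 and letting $t_2\downarrow a$ proves the lower bound in (6).

*Remaining assertions.* For unrestricted methods, take $I(x)=\{1,\dots,n\}$ and $W<t_0<t_1<t_2$. Then (14) and (15) still hold, now with $\psi$ supported in $2X$. The second bound in (15) alone gives $\int_{t_0}^{t_1}h^2dt\to0$. Letting $t_2\downarrow W$ yields the lower bound $(1-o(1))\mathcal E_0$. The matching upper bound follows from (6), since $1<\Pi(c)<1/\theta\to1$ as $c\to\infty$.

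Finally, an $r$-local method is also local for every larger radius, and $\Pi(c)=W/a\to\infty$ as $c\downarrow1$. This settles the case $c\le1$. ∎

**Proof of Corollary 8.** For $c'>1$, let $r'$ be the corresponding radius. For $x\in T$, the number of inputs in $B_{r'}(x)$ is binomial with mean $(c'/c)^dN$.

If $c'>c$, this ball contains the $\lceil N\rceil$ nearest inputs with probability $1-o(1)$. Conditional variances are at most $\rho^2$ and decrease when labels are added. So the lower bound above applies with $c'$ in place of $c$.

If $c'<c$, use the weights $v_d\psi(x_i-x)/n$ from the upper bound for $c'$, and predict zero when $B_{r'}(x)$ holds more than $N$ inputs. For large $d$ this event has probability at most $2^{-N}$, and $J(w)$ grows by at most that amount. Since $N\mathcal E_0\to\infty$, we have $2^{-N}=o(\mathcal E_0)$. Now let $c'\to c$ in both cases. ∎

**Proof of Theorem 9.** Put $t_*:=\sqrt{\kappa(1+\kappa)}$.

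*Lower bound.* Fix $t_*<t_0<t<t_1<t_2$ and $\gamma^2:=2r^2/(t^2d)$. Lemma 3 applies to $\omega\sim\mathcal N(0,2\gamma^{-2}\mathrm{id})$, for which $F/\rho$ has the Gaussian kernel as its covariance. On $A_j$ we have $\operatorname{var}=\rho^2(1-u_j)$, where
$$u_j=\langle\Phi,Q_j\Phi\rangle,\qquad Q_j=M_j(M_j+\sigma^2\rho^{-2})^{-1},\qquad M_j=\sum_{i\in I_j}\Phi(x_i)\otimes\Phi(x_i).$$
Here $0\le Q_j\le\mathrm{id}$ and $\operatorname{tr}Q_j\le\rho^2|I_j|/\sigma^2=e^{o(d)}c^d|I_j|/N$. When the size constraints hold,
$$\sum_j(c^{-d}\operatorname{tr}Q_j)^\beta\le e^{o(d)}n/N=e^{o(d)}r^{-d}.$$
Since $v_d=e^{o(d)}(2\pi e/d)^{d/2}$, Jensen's inequality and Lemma 6 give
$$\Big(\sum_j\int_{A_j}u_j\,d\mathrm P_X\Big)^p\le\frac1{v_d}\sum_j\int_{\mathbb R^d}u_j^p\,dx\le e^{o(d)}\Big(\frac{(1+\eta)t_*^2}{t^2}\Big)^{d/2}.$$
For small $\eta$ this tends to zero. Lemma 3 with $t_2\downarrow t_*$ proves the first inequality.

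*Strict inequality.* We must show that $t_*<a$. For $0<x\le1$, let
$$\varphi(x):=\sqrt{1-x^2}-\log\frac{1+\sqrt{1-x^2}}x .$$
Bessel functions of order $\nu\ge0$ satisfy $|J_\nu|\le1$ on $[0,\infty)$ and $|J_\nu(\nu x)|\le e^{\nu\varphi(x)}$. Moreover, $\nu^{-1}\log J_\nu(\nu x)\to\varphi(x)$ as $\nu\to\infty$ for $0<x<1$ (DLMF, 10.14.1, 10.14.5 and 10.19.3).

Put $b_*:=\kappa+\frac12$ and $V(t):=b_*\varphi(t/b_*)+\frac12\log(W/t)$ on $(0,b_*]$. Then $tV'(t)=\sqrt{b_*^2-t^2}-\frac12$. So $V$ is maximal at $t_*$, and
$$V(t_*)=\tfrac12-\tfrac{b_*}2\log(1+1/\kappa)+\tfrac12\log\Pi_{\rm cell}(c)=0 .$$
In particular $V(b_*)\le0$, that is, $W\le b_*$.

For $\kappa L\in\mathbb N$, the function $H(z):=(W/z)^{L/2}J_{b_*L}(Lz)$ is entire of exponential type $L$. By the Bessel bounds, $|H(t)|\le\min\{1,(W/|t|)^{L/2}\}$ on $\mathbb R$, and hence $|H(z)|\le e^{L|\operatorname{Im}z|}$. Applying Theorem 5(i) and letting $L\to\infty$ gives $V\le U$ on $(0,b_*)$. Thus $U(t_*)=0$ and $t_*\le a$. If $t_*=a$, then $U(t)\ge V(t)\ge-C(t-a)^2$ near $a$, which contradicts property 4 of Lemma 4.

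*Asymptotics.* As $c\to\infty$, we have $\epsilon:=1-\theta^2\to0$ and $\mathsf K=\frac12\log(16/\epsilon)+o(1)$. Since $a<W<b$, this gives $\epsilon\sim16e^{-2\pi W}$. By (9), $\Lambda=O(\epsilon^2)$. Hence $\log\Pi=-\frac12\log\theta+b\Lambda\sim\epsilon/4$. Furthermore, $\kappa\sim c/e$ and $\log\Pi_{\rm cell}\sim1/(12\kappa^2)$. This proves (8).

As $c\downarrow1$, we have $a\sim\theta/2$, and integrating (9) gives
$$\log c\sim\tfrac14\theta^2\log(1/\theta)\sim\tfrac12a^2\log(1/a^2).$$
On the other hand, $\log c=g(\kappa)\sim\kappa\log(1/\kappa)$. Therefore $a^2\sim2\kappa$, and $\Pi_{\rm cell}/\Pi=a/t_*\to\sqrt2$. ∎
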